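\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Spatially adaptive graphon estimation via multiscale offset smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Madrid Padilla and Chen obtained the mean squared error rate $n^{-\alpha/2}$, for $\alpha\in(0,1/2]$, on graphons whose total variation along some unknown ordering of the $n$ nodes is of order $n^{1-\alpha}$. We give a polynomial time estimator with rate $n^{-\alpha}$ under weaker assumptions, and we show that this rate is minimax. Both rates are up to logarithmic factors. The result follows from an oracle inequality that holds for every matrix of edge probabilities. This inequality also shows that the estimator attains the ideal Haar wavelet risk in the best of all orderings, up to logarithmic factors and an additive term $n^{-1/2}$. A known lower bound implies that low-degree polynomial estimators cannot avoid such a term. The method estimates no ordering. It doubles row and column neighborhoods in turn, and at each step it removes the differences between neighbors that can already be detected.
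\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an undirected network on $n$ nodes. Its adjacency matrix $A$ is symmetric, has zero diagonal, and is generated as
\begin{equation}\label{eq:model}
\begin{array}{lll}
A_{ij}&\sim&\mathrm{Bernoulli}(\theta^*_{ij}),\quad\text{independently for } i<j \text{ given }\xi,\\
\theta^*_{ij}&=&f_0(\xi_i,\xi_j),\quad i,j\in\{1,\ldots,n\},\\
\xi_i&\overset{\text{i.i.d.}}{\sim}&U[0,1].
\end{array}
\end{equation}
The graphon $f_0:[0,1]^2\to[0,\rho]$ is symmetric and may change with $n$. The bound $\rho\in(0,1]$ is known, and $\rho=1$ is always allowed. We want to estimate $\theta^*$ under the loss
\[
\MSE(\hat\theta)=\frac1{n^2}\sum_{i\ne j}(\hat\theta_{ij}-\theta^*_{ij})^2 .
\]

\citet{padilla} proposed to order the nodes by an approximate traveling salesman tour and then to apply the two-dimensional fused lasso. They call this estimator NN-FL. Their main theorem is stated in terms of the length of the shortest path through the sections of the graphon,
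\begin{equation}\label{eq:Vn}
V_n=\min_{\pi}\ \sum_{i=1}^{n-1}\int_0^1\big|f_0(\xi_{\pi(i)},t)-f_0(\xi_{\pi(i+1)},t)\big|\,dt ,
\end{equation}
where $\pi$ ranges over permutations. Ignoring logarithms, it says that NN-FL has error $n^{-\alpha/2}$ if $V_n$ is of order $n^{1-\alpha}$, $\alpha\in(0,1/2]$, and a further nearest neighbor condition holds. If the best ordering were revealed, the fused lasso would have the much smaller error $n^{-\alpha}$ \citep{hutter}. We show that this smaller error can be reached in polynomial time without knowing the ordering.

The obstacle is that (\ref{eq:Vn}) is an $L^1$ quantity, whereas counts of common neighbors only give access to $L^2$ geometry. Two rows at a given $L^2$ distance may differ greatly in a few entries or slightly in all of them, and the two cases call for different amounts of smoothing. One can only tell them apart after some denoising.

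We therefore denoise gradually. Averaging over $s$ rows and $t$ columns gives a pilot estimate with entrywise noise of order $(st)^{-1/2}$. Differences between two rows that exceed this level are visible, and we subtract them as \emph{offsets}. We then choose neighborhoods of $2s$ rows by the $L^2$ size of what is left, and repeat with the roles of rows and columns exchanged. We call the procedure multiscale offset smoothing (MOS). It takes about $\log n$ steps, so the loss of a constant factor per step would cost a power of $n$. The core of the analysis is a bound on the bias that grows only additively from one step to the next.

\subsection{Summary of results}

In this summary $\rho=1$ and logarithmic factors are omitted.
\begin{enumerate}
\item For every $\theta^*$, the risk of MOS is at most $\Omega(\theta^*)+n^{-1/2}$, where $\Omega$ is an approximation error in which each entry is charged at most the noise level (Theorem \ref{thm:main}). The quantity $\Omega(\theta^*)$ is at most a constant times the ideal Haar wavelet risk in the best ordering of the nodes (Corollary \ref{cor:haar}).
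\item If $V_n$ is of order $n^{1-\alpha}$ with $\alpha\in(0,1/2]$, then MOS has error $n^{-\alpha}$, without knowledge of $\alpha$ and without further assumptions (Theorem \ref{thm:tv}). On this class the known bounds give $n^{-\alpha/2}$ for NN-FL and for singular value thresholding, and $n^{-2\alpha/3}$ for least squares over block models, which uses exhaustive search.
\item No estimator improves on $n^{-\alpha}$, even under all the assumptions of \citet[Theorem 1]{padilla} (Theorem \ref{thm:lower}).
\end{enumerate}
The upper and lower bounds are proved for every sparsity level $\rho$.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $\ell=\log n$ and $x\wedge y=\min\{x,y\}$, and we assume $n\ge3$. The letters $C$ and $c$ stand for positive absolute constants whose values may change. For $N_1\times N_2$ matrices we use the normalized inner product $\langle X,X'\rangle=(N_1N_2)^{-1}\sum_{a,b}X_{ab}X'_{ab}$ and its norm $\|X\|$. The unnormalized Frobenius and Euclidean norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The identity matrix is $I$ and the vector of ones is $\mathbf 1$.

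\subsection{Previous work}

Minimax rates for block models and H\"older graphons were found by \citet{gao}. \citet{klopp} proved oracle inequalities for least squares over block models, including sparse ones. The standard polynomial time method is universal singular value thresholding (USVT), introduced by \citet{chatterjee}. \citet{xu} bounded its risk by a low-rank approximation error, and \citet{luo} gave evidence from low-degree polynomials that it is optimal among efficient methods for block models with at most $\sqrt n$ blocks. Section \ref{sec:tv} shows that these block and low-rank bounds cannot yield the rate $n^{-\alpha}$ on the class considered here.

Another group of methods averages over similar nodes. \citet{zhang} select neighbors through counts of common neighbors. \citet{song} adjust the values of neighbors by additive corrections. \citet{sadhukhan} average over neighboring rows and columns together, for H\"older functions and noise of constant variance. These analyses assume Lipschitz or H\"older regularity, globally or on a grid of rectangles. Sharp results are also known under assumptions that make the latent order recoverable \citep{issartel,janssen}, and multiscale sorting procedures have been developed for monotone matrices \citep{mao,pilliat}. Condition (\ref{eq:Vn}) provides none of these structures.

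When the ordering is known, adaptation to inhomogeneous smoothness is classical. It is achieved by wavelet thresholding \citep{donoho} and by total variation denoising \citep{hutter,sadhanala}. \citet{gavish} proposed to learn row and column trees alternately and then to denoise in a Haar-like basis. That program is close in spirit to ours. However, we know of no earlier polynomial time estimator that provably competes with the wavelet oracle of the best ordering.

Several ingredients of our method are borrowed. Enlarging neighborhoods while comparing pilot estimates is the principle of adaptive weights smoothing \citep{polzehl}. Our weight matrices are those of semidefinite relaxations for clustering \citep{peng,amini}. \citet{landa} showed that doubly stochastic weights cancel the effect of unequal noise variances. Learning the geometry from held-out nodes follows \citet{padilla}. The new elements are the offsets together with the objective (\ref{eq:F}), and the resulting additive recursion of Lemma \ref{lem:step}.

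\section{General approach}\label{sec:approach}

Each step of the method needs fresh data, so we first extract several approximate copies of one matrix from the single observed network. We then describe one step, and finally the whole estimator. Set
\[
L=\Big\lceil\tfrac14\log_2n\Big\rceil,\qquad q=\big\lceil\sqrt{4L+1}\,\big\rceil .
\]
We assume $n/(8q)>2^L$. For the finitely many other values of $n$ we put $\hat\theta=0$.

\subsection{Construction of near replicates}\label{sec:replicates}

Assign each node independently and uniformly to one of three sets $\cI,\cJ,\cR$. If $\cI$ or $\cJ$ has fewer than $n/4$ nodes, we estimate $\theta^*$ by zero on $\cI\times\cJ$. Otherwise we divide $\cI$ into small groups as follows.

Among matrices $x\in[0,1]^{\cI\times\cI}$ with zero diagonal and with all row and column sums equal to $q-1$, let $\hat x$ maximize
\begin{equation}\label{eq:lp}
\sum_{i,i'\in\cI}x_{ii'}\hat\Gamma_{ii'},\qquad \hat\Gamma_{ii'}=\frac3n\sum_{j\in\cR}A_{ij}A_{i'j}.
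\end{equation}
This is a transportation problem with integer capacities, so we may and do take $\hat x$ with entries in $\{0,1\}$. Let $\cN(i)=\{i\}\cup\{i':\hat x_{ii'}=1\}$, a set of $q$ nodes.

Choose greedily a maximal set of \emph{centers} $z$ whose sets $\cN(z)$ are pairwise disjoint. If $i\in\cN(z)$ for a center $z$, put $z(i)=z$. For any other $i\in\cI$, let $z(i)$ be a center with $\cN(i)\cap\cN(z(i))\neq\emptyset$, which exists by maximality. Each center receives at least $q$ nodes, and we split these into groups with sizes in $[q,2q)$. This gives a partition $\cI_1,\ldots,\cI_{N_1}$ of $\cI$. The same procedure gives a partition $\cJ_1,\ldots,\cJ_{N_2}$ of $\cJ$, and
\begin{equation}\label{eq:N}
\frac n{8q}\le N_1,N_2\le\frac nq .
\end{equation}

Finally, order every group uniformly at random and independently. Let $i(a,k)$ be the $k$th node of $\cI_a$, and let $j(b,k')$ be the $k'$th node of $\cJ_b$. The \emph{replicates} are the $q^2\ge4L+1$ matrices
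\[
Y^{kk'}_{ab}=A_{i(a,k),\,j(b,k')},\qquad a\in[N_1],\ b\in[N_2],
\]
indexed by $k,k'\in[q]$. They use disjoint entries of $A$, none of which was used to form the groups. We will see that their means are all close to one matrix $M$.

\subsection{Doubling the neighborhoods}\label{sec:update}

For integers $1\le s\le N$, we represent neighborhoods of size $s$ by the convex set
\[
\cK_N(s)=\big\{S\in\mathbb R^{N\times N}:\ S=S^\top\succeq0,\ \ S\mathbf 1=\mathbf 1,\ \ S_{aa'}\ge0\text{ and } S_{aa}=1/s\text{ for all }a,a'\big\}.
\]
Its elements have eigenvalues in $[0,1]$ and entries at most $1/s$. Also $\cK_N(1)=\{I\}$.

A \emph{state} of size $(s,t)$ is a triple $(g,S,T)$ with $g\in[0,\rho]^{N_1\times N_2}$, $S\in\cK_{N_1}(s)$ and $T\in\cK_{N_2}(t)$. It turns a replicate $Y$ into the estimate $g+S(Y-g)T$, whose entries have variance at most $\rho/(st)$. When $\E Y=M$, the norm of its bias is at most $\|M-g\|_{S,T}$, where
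\[
\|X\|_{S,T}^2=\langle X,\,X-SXT\rangle .
\]
The map $X\mapsto SXT$ is self-adjoint with spectrum in $[0,1]$. Hence $\|\cdot\|_{S,T}$ is a seminorm, and $\|X\|_{S,T}\le\|X\|$.

For a matrix $X$, an array $u=(u_{aa'b})$ and $P\in\cK_{N_1}(2s)$, define
\[
(\nabla X)_{aa'b}=X_{ab}-X_{a'b},\qquad |u|_P^2=\frac1{2N_1N_2}\sum_{a,a',b}P_{aa'}u_{aa'b}^2 .
\]
Then $|\nabla X|_P^2=\langle X,(I-P)X\rangle\le\|X\|^2$.

A \emph{row update} takes a state of size $(s,t)$ and two unused replicates $Y,Y'$. It returns a state $(g^+,S^+,T)$ of size $(2s,t)$, computed in three steps.
\begin{enumerate}
\item Form the pilot $G=g+S(Y-g)T$ and the offsets $\gamma_{aa'b}=\phi(G_{ab}-G_{a'b})$, where
\begin{equation}\label{eq:tau}
\phi(y)=\operatorname{sign}(y)\,\big[(|y|-2\tau)_+\wedge\rho\big],\qquad \tau=3\left(\sqrt{\frac{\rho\ell}{st}}+\frac{\ell}{st}\right).
\end{equation}
Use them to define the objective
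\begin{equation}\label{eq:F}
F(P,X)=|\nabla X-\gamma|_P^2+\big\langle X-g,\ P(X-g)(I-T)\big\rangle .
\end{equation}
\item Let $S^+$ minimize $F(P,Y')$ over $P\in\cK_{N_1}(2s)$, to within $\rho/n$.
\item Let $g^+$ minimize $F(S^+,X)$ over $X\in[0,\rho]^{N_1\times N_2}$, to within $\rho/n$.
\end{enumerate}
The first term of (\ref{eq:F}) measures the differences between neighboring rows that the offsets leave unexplained. The second measures the bias from column smoothing that survives the averaging of rows. A \emph{column update} is a row update applied to the transposed matrices, with $S$ and $T$ exchanged.

\subsection{The estimator}\label{sec:estimator}

One \emph{run} consists of the following. Construct the replicates and start from the state $(0,I,I)$. In each round $h=1,\ldots,L$, perform a row update and then a column update, reaching size $(2^h,2^h)$. The replicates are used in a fixed order. With the final state and one more replicate $Y$, let $\hat M$ be $g+S(Y-g)T$ with its entries clipped to $[0,\rho]$. The output of the run is $\tilde\theta_{ij}=\hat M_{ab}$ for $(i,j)\in\cI_a\times\cJ_b$.

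To cover all pairs we make $\lceil9\ell\rceil$ runs on the same $A$, with independent randomization. For $i<j$, the MOS estimate $\hat\theta_{ij}=\hat\theta_{ji}$ is the output of the first run in which $i\in\cI$ and $j\in\cJ$. It is zero if there is no such run. The only inputs are $A$ and $\rho$.

\paragraph{Computational cost.}
The objective $F$ is linear in $P$ and convex quadratic in $X$. A run therefore solves two transportation problems, $2L$ semidefinite programs, and $2L$ convex quadratic programs over a box. For $2\le s<N$, consider the element of $\cK_N(s)$ with constant off-diagonal entries. Within the affine hull of $\cK_N(s)$, the Frobenius ball of radius $1/(2N^2)$ around it lies in $\cK_N(s)$. Thus feasible solutions of the required accuracy can be found in polynomial time \citep{gls}.

\section{Analysis of the MOS estimator on arbitrary graphons}\label{sec:oracle}

For $s\in[n]$, let $\cM_s$ be the set of matrices in $[0,\rho]^{n\times n}$ in which every row occurs at least $s$ times. Define
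\begin{equation}\label{eq:Omega}
\omega_s(\theta)=\min_{\mu\in\cM_s}\frac1{n^2}\sum_{i,j\in[n]}\Big[(\theta_{ij}-\mu_{ij})^2\wedge\frac{\rho}{s^2}\Big],\qquad \Omega(\theta)=\max_{s\in[n]}\omega_s(\theta).
\end{equation}
The level $\rho/s^2$ bounds the variance of an average over an $s\times s$ block. Without the truncation, $\omega_s$ would be the usual squared bias of pooling rows in groups of size $s$. With it, an entry that is badly approximated costs no more than this variance. The groups at different scales need not be nested or come from a common ordering.

Our main result holds for a fixed matrix $\theta^*$, that is, conditionally on $\xi$.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1]$ and every symmetric $\theta^*\in[0,\rho]^{n\times n}$, the MOS estimator satisfies
\[
\E\,\MSE(\hat\theta)\le C\left(\Omega(\theta^*)\log^5n+\frac{\rho\log^{7/2}n}{\sqrt n}\right).
\]
\end{theorem}

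To relate $\Omega$ to a familiar benchmark, let $n$ be a power of two. The two-dimensional Haar basis is orthonormal for the Frobenius inner product. It consists of a constant matrix and, for every dyadic square of side at least two, three matrices of mean zero that are supported on the square and constant on its quarters. Let $\beta_\lambda^\pi$ be the coefficients of $(\theta^*_{\pi(i)\pi(j)})_{i,j}$ in this basis.

\begin{corollary}\label{cor:haar}
If $n$ is a power of two, then in the setting of Theorem \ref{thm:main},
\[
\E\,\MSE(\hat\theta)\le C\left(\frac{\log^5n}{n^2}\,\min_\pi\sum_\lambda\big[(\beta^\pi_\lambda)^2\wedge\rho\big]+\frac{\rho\log^{7/2}n}{\sqrt n}\right).
\]
\end{corollary}

The sum over $\lambda$ is the ideal risk of \citet{donoho} at noise variance $\rho$. Thus MOS competes with an oracle that knows both the best ordering of the nodes and the best set of coefficients to keep. For instance, if $\sum_\lambda|\beta_\lambda^\pi|^p\le B$ for some $\pi$ and some $p\in(0,2)$, then the sum is at most $\rho^{1-p/2}B$. The estimator needs to know none of $\pi$, $p$ and $B$.

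\section{Analysis of the MOS estimator on total variation classes}\label{sec:tv}

We now return to (\ref{eq:Vn}). Its analogue for a fixed matrix is
\[
V(\theta)=\min_\pi\ \frac1n\sum_{i=1}^{n-1}\sum_{j=1}^n\big|\theta_{\pi(i),j}-\theta_{\pi(i+1),j}\big| .
\]

\begin{theorem}\label{thm:tv}
Let
\[
\psi_n(v)=\frac{\sqrt\rho\,v\log^5n}{n}+\frac{\rho\log^{7/2}n}{\sqrt n}.
\]
For every symmetric $\theta^*\in[0,\rho]^{n\times n}$, the MOS estimator satisfies $\E\,\MSE(\hat\theta)\le C\psi_n(V(\theta^*))$. In model (\ref{eq:model}) it satisfies $\E\,\MSE(\hat\theta)\le C\psi_n(\E V_n)$, and $V_n=O_{\mathbb P}(v_n)$ implies $\MSE(\hat\theta)=O_{\mathbb P}(\psi_n(v_n))$. In particular, if $\rho=1$ and
\begin{equation}\label{eq:as2}
V_n=O_{\mathbb P}\big(n^{1-\alpha}\log^\alpha n\big)\qquad\text{for some }\alpha\in(0,1/2],
\end{equation}
then
\[
\MSE(\hat\theta)=O_{\mathbb P}\left(\frac{\log^{5+\alpha}n}{n^{\alpha}}\right).
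\]
\end{theorem}

Condition (\ref{eq:as2}) is Assumption 2 of \citet{padilla}. They impose it on a subset of the nodes and measure the error on that subset, and Theorem \ref{thm:tv} applies to the induced subnetwork. Their Theorem 1 gives the bound $O_{\mathbb P}(n^{-\alpha/2}\log^{2+\alpha/2}n)$, so the exponent is doubled. We also do not need their Assumption 1, which asks that each section $f_0(\xi_i,\cdot)$ lie within $L^1$ distance $O((\log n/n)^\alpha)$ of the section of a held-out node. The next result shows that the new exponent is optimal.

\begin{theorem}\label{thm:lower}
Let $v\ge\rho$, and let $\mathcal G(v)$ be the class of graphons with values in $[0,\rho]$ for which $V_n\le v$ for all $\xi$. Then
\[
\inf_{\hat\theta}\ \sup_{f_0\in\mathcal G(v)}\E\,\MSE(\hat\theta)\ge c\left(\rho^2\wedge\frac{\sqrt\rho\,v}{n}\right).
\]
For $\rho=1$, the bound remains true if we also require $\int_0^1|f_0(x,t)-f_0(x',t)|\,dt\le v/n$ for all $x,x'$.
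\end{theorem}

The error of MOS never exceeds $\rho^2$. Hence MOS is minimax on $\mathcal G(v)$, up to a factor $\log^5n$, simultaneously for all $v\ge\sqrt{\rho n}$. For $\rho=1$ and $v=n^{1-\alpha}\log^\alpha n$, the graphons in the last sentence of the theorem satisfy both assumptions of \citet{padilla}. In the remaining remarks we take $\rho=1$.

\paragraph{Comparison with spectral and block model bounds.}
Suppose that $V(\theta^*)\le v$, where $1\le v\le n$. Cutting the best ordering into $O(k)$ pieces of variation at most $v/k$ gives a block approximation with mean squared error $O(v/k)$. The bound for USVT in \citet[Theorem 1]{xu} then becomes $\min_k(v/k+k/n)\asymp(v/n)^{1/2}$. The least squares bound of \citet{klopp} becomes $\min_k(v/k+k^2/n^2+n^{-1}\log k)\asymp(v/n)^{2/3}$.

The term $v/k$ cannot be reduced in either bound. Let $n=dm$, let $Q$ be a symmetric Hadamard matrix of order $d$, and let $U$ be the $m\times m$ matrix with $U_{ab}=1\{a+b\le m+1\}$. The matrix $\theta=(\mathbf 1\mathbf 1^\top+Q\otimes U)/2$ has $V(\theta)\le3d/2$. The singular values of $U$ are $[2\sin\frac{(2l-1)\pi}{4m+2}]^{-1}\ge m/(\pi l)$ for $l\in[m]$, and those of $Q$ all equal $\sqrt d$. So for $d\le k\le n/4$, every matrix of rank at most $k$ has mean squared distance from $\theta$ at least
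\[
\frac1{4\pi^2}\sum_{l=\lceil(k+1)/d\rceil+1}^m\frac1{l^2}\ \ge\ \frac{cd}k .
\]
This covers all block matrices with $k$ classes.

\paragraph{The term $n^{-1/2}$.}
For $1\le v\le\sqrt n$, Theorem \ref{thm:tv} gives $n^{-1/2}$ up to logarithms. There is evidence that efficient methods cannot do better. Consider the block model with $k=\lceil\sqrt n\rceil$ uniformly assigned classes, and with edge probability $p_1$ within classes and $p_2<p_1$ between them. Theorem 2 of \citet{luo} shows that if
\[
\frac{(p_1-p_2)^2}{p_2(1-p_1)}\le\frac1{2D^2(D+1)^2},
\]
then every estimator whose entries are polynomials of degree at most $D$ in $A$ has average squared error at least $(p_1-p_2)^2(1/k-1/k^2-3/n)$ per pair. Take $p_2=1/4$ and $p_1-p_2=1/(4D(D+1))$. Then $V(\theta^*)\le1$, and the lower bound is of order $D^{-4}n^{-1/2}$. This is a statement about polynomial estimators, and not a proof of hardness for all efficient algorithms.

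\paragraph{Piecewise H\"older graphons.}
Subclasses can have smaller values of $\Omega$. Suppose that $f_0(\cdot,t)$ is H\"older with exponent $\alpha\le1/2$, uniformly in $t$, on each of a bounded number of fixed intervals that partition $[0,1]$. Sort the $\xi_i$ and pool consecutive nodes in groups with sizes in $[s,2s)$. Concavity of $x\mapsto x^{2\alpha}$ gives $\omega_s=O((s/n)^{2\alpha}+1/n)$. Since also $\omega_s\le s^{-2}$, MOS has the rate $n^{-2\alpha/(1+\alpha)}+n^{-1/2}$ up to logarithms. This agrees with the bound of \citet[Theorem 1]{sadhukhan} for H\"older functions, and with the minimax rate of \citet{gao} when $\alpha\le1/3$.

\section{Conclusion}

For Haar wavelet and total variation benchmarks, not knowing the order of the nodes costs a polynomial time estimator at most logarithmic factors and an additive term $\rho/\sqrt n$. This determines the optimal exponent on the class of \citet{padilla} for every $\alpha\in(0,1/2]$, and shows that it can be attained efficiently.

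Some questions are left open. Our results concern a new estimator, and they do not decide whether NN-FL itself exceeds its known guarantee. We have not optimized the powers of the logarithm or the running time, and we make no claim about performance on networks of moderate size. Finally, the additive term is not optimal on every subclass. For example, USVT is faster than $n^{-1/2}$ on H\"older graphons with exponent above $1/2$ \citep{xu}.

\appendix
\section{Proofs}

\subsection{Important lemmas}

We use the following standard forms of the Bernstein and Chernoff inequalities; see \citet[Chapter 2]{blm}.

\begin{lemma}\label{lem:conc}
Let $X$ be a sum of finitely many independent random variables $X_i$.
\begin{enumerate}
\item[(a)] If $\E X_i=0$, $|X_i|\le b$ and $\operatorname{Var}X\le\sigma^2$, then $|X|\le3(\sigma\sqrt\ell+b\ell)$ with probability at least $1-2n^{-4}$.
\item[(b)] If $X_i\in[0,1]$, then $\mathbb P(X\le\E X/2)\le e^{-\E X/8}$ and $\mathbb P(X\ge2\E X+4\ell)\le n^{-4}$.
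\end{enumerate}
\end{lemma}

The next lemma describes the effect of the offsets. It is the source of the truncation in (\ref{eq:Omega}).

\begin{lemma}\label{lem:offset}
Let $\phi$ be as in (\ref{eq:tau}). If $|x|\le\rho$ and $|x-y-z|\le2\tau$, then
\[
|x-\phi(y)|\le|z|+\big(|x|\wedge4\tau\big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\mathbb R$ onto $[y-2\tau,y+2\tau]$. This interval contains $x-z$, so $|x-\Pi(x)|\le|z|$. The map $\Pi$ is $1$-Lipschitz and its range has length $4\tau$, so $|\Pi(x)-\Pi(0)|\le|x|\wedge4\tau$. Finally, $\phi(y)$ is the projection of $\Pi(0)$ onto $[-\rho,\rho]$, which contains $x$. Hence $|x-\phi(y)|\le|x-\Pi(0)|$.
\end{proof}

The following inequality lets us replace $S$ by any other weight matrix without losing a constant factor. The matrices $P$ and $S$ need not commute.

\begin{lemma}\label{lem:exchange}
Let $P,S\in\mathbb R^{N_1\times N_1}$ and $T\in\mathbb R^{N_2\times N_2}$ be symmetric with eigenvalues in $[0,1]$. For $r\in\mathbb R^{N_1\times N_2}$ put $e=r-SrT$. Then
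\[
\langle e,(I-P)e\rangle+\langle r,Pr(I-T)\rangle\le\|r\|_{S,T}^2 .
\]
In particular, taking $P=0$ gives $\|e\|\le\|r\|_{S,T}$.
\end{lemma}

\begin{proof}
After multiplying $r$ on the right by an orthogonal matrix, we may assume that $T$ is diagonal. Both sides then split into sums over columns. So it suffices to treat a vector $r$ and a scalar $T=\lambda\in[0,1]$. In that case $e=(1-\lambda)r+\lambda(I-S)r$. The quadratic form of $I-P$ is convex, and $(I-S)(I-P)(I-S)\preceq(I-S)^2\preceq I-S$. Therefore
\[
e^\top(I-P)e\le(1-\lambda)\,r^\top(I-P)r+\lambda\,r^\top(I-S)r .
\]
Adding $(1-\lambda)\,r^\top Pr$ to both sides turns the right side into $r^\top r-\lambda\,r^\top Sr$, as required.
\end{proof}

\subsection{Analysis of one update}

For $M\in[0,\rho]^{N_1\times N_2}$, a weight matrix $P$ and $\kappa>0$, define $\Delta(P,M,\kappa)\ge0$ by
\[
\Delta(P,M,\kappa)^2=\frac1{2N_1N_2}\sum_{a,a',b}P_{aa'}\big(|M_{ab}-M_{a'b}|\wedge\kappa\big)^2 .
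\]

\begin{lemma}\label{lem:step}
Let $N_1,N_2\le n$ and $\rho^2N_2\ge\ell$. Fix $M\in[0,\rho]^{N_1\times N_2}$ and a state $(g,S,T)$ of size $(s,t)$ with $2s\le N_1$. Suppose that the entries of $Y$ and $Y'$ are mutually independent Bernoulli variables with means in $[0,\rho]$. Put $\kappa=\rho\wedge24\sqrt{\rho\ell/(st)}$. With probability at least $1-5n^{-2}$, the row update satisfies, for all $P\in\cK_{N_1}(2s)$,
\[
\|M-g^+\|_{S^+,T}\le\|M-g\|_{S,T}+\Delta(P,M,\kappa)+\|\E Y-M\|+2\|\E Y'-M\|+C\sqrt\rho\Big(\frac{\ell}{N_2}\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the objective as a function of $X$.}
We have
\[
F(P,X)=|\nabla X-\gamma|_P^2+\big\|P^{1/2}(X-g)(I-T)^{1/2}\big\|^2 ,
\]
which is the squared Euclidean norm of an affine function of $X$. Its quadratic part is
\begin{equation}\label{eq:quad}
\langle X,(I-P)X\rangle+\langle X,PX(I-T)\rangle=\|X\|_{P,T}^2 .
\end{equation}
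By the triangle inequality, for all $X$ and $X'$,
\begin{equation}\label{eq:lip}
\big|\sqrt{F(P,X)}-\sqrt{F(P,X')}\big|\le\|X-X'\|_{P,T}\le\|X-X'\| .
\end{equation}
Let $g^\circ$ be an exact minimizer of $F(S^+,\cdot)$ over the box $[0,\rho]^{N_1\times N_2}$. First order optimality and (\ref{eq:quad}) give $F(S^+,X)\ge F(S^+,g^\circ)+\|X-g^\circ\|_{S^+,T}^2$ for every $X$ in the box. We apply this to $X=M$ and to $X=g^+$. Since $F\ge0$, we obtain
\begin{equation}\label{eq:step1}
\|M-g^+\|_{S^+,T}\le\sqrt{F(S^+,M)}+\sqrt{\rho/n}.
\end{equation}

\emph{Step 2: the objective at $M$.}
Let $r=M-g$, $e=r-SrT$ and $e'=S(M-\E Y)T$. Then
\[
M-G=e+e'-S(Y-\E Y)T .
\]
Each entry of $S(Y-\E Y)T$ is a weighted sum of the centered entries of $Y$. The weights are nonnegative, sum to one, and are at most $1/(st)$. By Lemma \ref{lem:conc}(a), with probability at least $1-2n^{-2}$ all these entries are at most $\tau$ in absolute value. We work on this event.

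Apply Lemma \ref{lem:offset} entrywise with $x=\nabla M$, $y=\nabla G$ and $z=\nabla(e+e')$. Note that $\rho\wedge4\tau\le\kappa$. Indeed, if $\ell/(st)\le\rho$ then $\tau\le6\sqrt{\rho\ell/(st)}$, and otherwise $\kappa=\rho$. It follows that, for every $P$,
\[
|\nabla M-\gamma|_P\le|\nabla e|_P+|\nabla e'|_P+\Delta(P,M,\kappa)\le|\nabla e|_P+\|\E Y-M\|+\Delta(P,M,\kappa).
\]
Lemma \ref{lem:exchange} says that $|\nabla e|_P^2+\langle r,Pr(I-T)\rangle\le\|r\|_{S,T}^2$. The triangle inequality in $\mathbb R^2$ now yields
\begin{equation}\label{eq:step2}
\sqrt{F(P,M)}\le\|M-g\|_{S,T}+\|\E Y-M\|+\Delta(P,M,\kappa).
\end{equation}

\emph{Step 3: the choice of $S^+$.}
Condition on $Y$, so that $\gamma$ is fixed. Write $M'=\E Y'$, $W=Y'-M'$ and $u=\nabla M'-\gamma$. Since $\phi$ is odd, $u_{aa'b}=-u_{a'ab}$. Expanding $F$ around $M'$, and using (\ref{eq:quad}) and $P_{aa}=1/(2s)$, we get
\begin{equation}\label{eq:expand}
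F(P,Y')-F(P,M')=\Big[\|W\|^2-\frac1{2s}\langle W,WT\rangle\Big]+\frac1{N_1}\sum_{a,a'}P_{aa'}Z_{aa'},
\end{equation}
where
\[
Z_{aa'}=\frac1{N_2}\sum_bW_{ab}w_{aa'b},\qquad
w_{aa'b}=2u_{aa'b}+2\big((M'-g)(I-T)\big)_{a'b}-1\{a\ne a'\}(WT)_{a'b}.
\]
The bracket in (\ref{eq:expand}) does not depend on $P$.

The first two terms of $w_{aa'b}$ are each at most $4\rho$ in absolute value, so $|w_{aa'b}|\le9$. By Lemma \ref{lem:conc}(b), with probability at least $1-n^{-3}$ every row of $W$ has squared Euclidean norm at most $2\rho N_2+4\ell\le6\rho N_2$. When this holds for row $a'$,
\[
\|w_{aa'\cdot}\|_2\le8\rho\sqrt{N_2}+\sqrt{6\rho N_2}\le11\sqrt{\rho N_2}.
\]
For $a\neq a'$, the vector $w_{aa'\cdot}$ depends on $W$ only through row $a'$. For $a=a'$, it is not random and obeys the same bound. We can therefore apply Lemma \ref{lem:conc}(a) to row $a$, conditionally on the other rows. With probability at least $1-3n^{-2}$ in total,
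\[
\max_{a,a'}|Z_{aa'}|\le33\rho\sqrt{\frac\ell{N_2}}+\frac{27\ell}{N_2}\le\delta:=60\rho\sqrt{\frac{\ell}{N_2}} .
\]
The numbers $P_{aa'}/N_1$ are nonnegative and sum to one. Hence (\ref{eq:expand}) and the definition of $S^+$ give
\begin{equation}\label{eq:step3}
F(S^+,M')\le F(P,M')+2\delta+\rho/n\qquad\text{for all }P\in\cK_{N_1}(2s).
\end{equation}

\emph{Step 4: conclusion.}
Using (\ref{eq:lip}) on each side of (\ref{eq:step3}), we find
\[
\sqrt{F(S^+,M)}\le\sqrt{F(P,M)}+2\|M'-M\|+\sqrt{2\delta+\rho/n}.
\]
Combine this with (\ref{eq:step1}) and (\ref{eq:step2}), and note that $\rho/n\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Since $\MSE(\hat\theta)\le\rho^2$, the theorem is immediate if $n$ is bounded or $\rho<\ell/\sqrt n$. We therefore assume that $n$ is larger than a suitable absolute constant and that $\rho\ge\ell/\sqrt n$. As $q^2\le C\ell$, the bounds (\ref{eq:N}) then give $\rho^2N_1\ge\ell$ and $\rho^2N_2\ge\ell$. Write $\Omega=\Omega(\theta^*)$ and
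\[
\Xi=\ell^3\,\Omega+\frac{\rho\,\ell^{3/2}}{\sqrt n}.
\]
We must show that the risk is at most $C\ell^2\Xi$. We first study a single run.

Let $m_0=\lceil72\ell\rceil$, and let $m_h=300q(2^h+\lceil\ell\rceil)$ for $h\in[L]$. All of these are at most $n$. Let $\mu^h\in\cM_{m_h}$ attain the minimum defining $\omega_{m_h}(\theta^*)$. A \emph{class} of $\mu^h$ is a maximal set of indices whose rows in $\mu^h$ coincide. Each class has at least $m_h$ elements.

Put $\Gamma_{ii'}=n^{-1}\sum_j\theta^*_{ij}\theta^*_{i'j}$. Let $\cE_0$ be the event on which the following hold:
\begin{enumerate}
\item[(i)] $|\cI|\ge n/4$ and $|\cJ|\ge n/4$;
\item[(ii)] $|B\cap\cI|\ge|B|/6$ and $|B\cap\cJ|\ge|B|/6$ for every class $B$ of each of $\mu^0,\ldots,\mu^L$;
\item[(iii)] $|\hat\Gamma_{ii'}-\Gamma_{ii'}|\le20\rho\sqrt{\ell/n}$ for all $i\ne i'$.
\end{enumerate}
Then $\mathbb P(\cE_0)\ge1-1/n$. Indeed, (i) fails with probability at most $4n^{-4}$ by Lemma \ref{lem:conc}(a). Each inequality in (ii) fails with probability at most $e^{-|B|/24}\le n^{-3}$ by Lemma \ref{lem:conc}(b). For (iii), the variables $1\{j\in\cR\}A_{ij}A_{i'j}$ with $j\notin\{i,i'\}$ are independent Bernoulli variables with means $\theta^*_{ij}\theta^*_{i'j}/3\le\rho^2$. So Lemma \ref{lem:conc}(a) bounds $|\hat\Gamma_{ii'}-\Gamma_{ii'}|$ by $9\rho\sqrt{\ell/n}+9\ell/n+2\rho^2/n$, except with probability $2n^{-4}$.

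Let $\cF_0$ be the $\sigma$-field generated by $(\cI,\cJ,\cR)$ and by the entries of $A$ with an index in $\cR$. The event $\cE_0$ and the groups are $\cF_0$-measurable. Let $\bar\theta_{ab}$ be the average of $\theta^*$ over $\cI_a\times\cJ_b$.

\begin{lemma}\label{lem:groups}
On $\cE_0$,
\[
H:=\frac1{n^2}\sum_{a,b}\ \sum_{(i,j)\in\cI_a\times\cJ_b}(\theta^*_{ij}-\bar\theta_{ab})^2\le C\,\Xi .
\]
\end{lemma}

\begin{proof}
Let $D_{ii'}=n^{-1}\sum_j(\theta^*_{ij}-\theta^*_{i'j})^2$. Every $x$ that is feasible in (\ref{eq:lp}) satisfies
\[
\sum_{i,i'}x_{ii'}D_{ii'}=2(q-1)\sum_{i\in\cI}\Gamma_{ii}-2\sum_{i,i'}x_{ii'}\Gamma_{ii'} .
\]
Thus (iii) and the optimality of $\hat x$ give $\sum\hat x_{ii'}D_{ii'}\le\sum x_{ii'}D_{ii'}+80qn\rho\sqrt{\ell/n}$.

Take $x_{ii'}=(q-1)/(|B\cap\cI|-1)$ if $i\neq i'$ lie in the same class $B$ of $\mu^0$, and $x_{ii'}=0$ otherwise. This is feasible, because $|B\cap\cI|\ge12\ell\ge q$ by (ii). Let $\epsilon_i=n^{-1}\sum_j(\theta^*_{ij}-\mu^0_{ij})^2$. Within a class, $D_{ii'}\le2\epsilon_i+2\epsilon_{i'}$. Moreover, $y^2\le m_0^2\,[y^2\wedge(\rho/m_0^2)]$ for $|y|\le\rho$, and so $\sum_i\epsilon_i\le nm_0^2\Omega$. We conclude that
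\begin{equation}\label{eq:cost}
\sum_{i,i'}\hat x_{ii'}D_{ii'}\le Cqn\Big(\ell^2\Omega+\rho\sqrt{\ell/n}\Big).
\end{equation}

For each $i\in\cI$ choose $y(i)\in\cN(i)\cap\cN(z(i))$. Then $D_{i,z(i)}\le2D_{i,y(i)}+2D_{z(i),y(i)}$. Each of the pairs $(i,y(i))$ and $(z(i),y(i))$ is either diagonal or in the support of $\hat x$. Every node belongs to exactly $q$ of the sets $\cN(i)$, so a given pair occurs as $(z(i),y(i))$ at most $q$ times. By (\ref{eq:cost}) and $q^2\le C\ell$,
\[
\sum_{i\in\cI}D_{i,z(i)}\le(2+2q)\sum_{i,i'}\hat x_{ii'}D_{ii'}\le Cn\,\Xi .
\]
The same bound holds for $\cJ$.

Let $\Theta$ be the restriction of $\theta^*$ to $\cI\times\cJ$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that average over the groups of $\cI$ and of $\cJ$. Then
\[
n^2H=\|\Theta-\Pi_1\Theta\Pi_2\|_F^2\le\|(I-\Pi_1)\Theta\|_F^2+\|\Theta(I-\Pi_2)\|_F^2 .
\]
The center $z(i)$ is constant on each group, and the mean minimizes the sum of squared deviations. So the first term on the right is at most $n\sum_{i\in\cI}D_{i,z(i)}$. The second is bounded in the same way, since $\theta^*$ is symmetric.
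\end{proof}

Let $\cF_1$ be generated by $\cF_0$ and the random orderings of the groups. Given $\cF_1$, the entries of all the replicates are mutually independent, and $Y^{kk'}$ has mean $M^{kk'}$, where $M^{kk'}_{ab}=\theta^*_{i(a,k),j(b,k')}$. We take $M=M^{11}$ as the target of the updates. Let $\kappa_h=\rho\wedge(48\sqrt{\rho\ell}/2^h)$.

\begin{lemma}\label{lem:comparators}
On $\cE_0$, the following hold conditionally on $\cF_0$.
\begin{enumerate}
\item[(a)] For all $k,k'\in[q]$, we have $\E\|M^{kk'}-\bar\theta\|^2\le C\Xi$ and $\E\|M^{kk'}-M\|^2\le C\Xi$.
\item[(b)] There is an event $\cE_1\in\cF_1$, of probability at least $1-1/n$, on which there are $\cF_1$-measurable matrices $P_h\in\cK_{N_1}(2^h)$ and $P'_h\in\cK_{N_2}(2^h)$, $h\in[L]$, with
\[
\E\big[1_{\cE_1}\Delta(P_h,M,\kappa_h)^2\big]\le C\Xi,\qquad \E\big[1_{\cE_1}\Delta(P'_h,M^\top,\kappa_h)^2\big]\le C\Xi .
\]
\end{enumerate}
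\end{lemma}

\begin{proof}
The pair $(i(a,k),j(b,k'))$ is uniform on $\cI_a\times\cJ_b$, which has at least $q^2$ elements. By (\ref{eq:N}), $q^2N_1N_2\ge n^2/64$. So every nonnegative $\cF_0$-measurable array $\zeta$ satisfies
\begin{equation}\label{eq:sample}
\E\Big[\frac1{N_1N_2}\sum_{a,b}\zeta_{i(a,k),j(b,k')}\Big]\le\frac{64}{n^2}\sum_{(i,j)\in\cI\times\cJ}\zeta_{ij}.
\end{equation}
In particular $\E\|M^{kk'}-\bar\theta\|^2\le64H$. Part (a) follows from Lemma \ref{lem:groups} and the triangle inequality.

For (b), fix $h\in[L]$ and a class $B$ of $\mu^h$. The number $n_B$ of indices $a$ with $i(a,1)\in B$ is a sum of independent Bernoulli variables. By (ii), its mean is at least $|B\cap\cI|/(2q)\ge25(2^h+\ell)$. Lemma \ref{lem:conc}(b) shows that $n_B\ge2^h$ with probability at least $1-n^{-3}$. Let $\cE_1$ be the event that this holds for all $h$ and $B$, and that the analogous bounds hold for $\cJ$. Its probability is at least $1-2Ln^{-2}\ge1-1/n$.

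On $\cE_1$, let $P_h$ have diagonal entries $2^{-h}$. For $a\ne a'$, put $(P_h)_{aa'}=(1-2^{-h})/(n_B-1)$ if $i(a,1)$ and $i(a',1)$ lie in the same class $B$, and $(P_h)_{aa'}=0$ otherwise. The rows sum to one. Since $n_B\ge2^h$, the off-diagonal entries are at most $2^{-h}$. Each block is therefore a nonnegative combination of $I$ and $\mathbf 1\mathbf 1^\top$, and $P_h\in\cK_{N_1}(2^h)$.

Let $\eta_{ij}=|\theta^*_{ij}-\mu^h_{ij}|\wedge\kappa_h$. If $(P_h)_{aa'}>0$, then rows $i(a,1)$ and $i(a',1)$ of $\mu^h$ coincide. In that case
\[
|M_{ab}-M_{a'b}|\wedge\kappa_h\le\eta_{i(a,1),j(b,1)}+\eta_{i(a',1),j(b,1)} .
\]
As $P_h$ is doubly stochastic, it follows that
\begin{equation}\label{eq:Deltabound}
\Delta(P_h,M,\kappa_h)^2\le\frac2{N_1N_2}\sum_{a,b}\eta_{i(a,1),j(b,1)}^2 .
\end{equation}
Next, $\kappa_hm_h/\sqrt\rho\le300q(48\sqrt\ell+\lceil\ell\rceil)\le C\ell^{3/2}$. Hence
\[
\frac1{n^2}\sum_{i,j}\eta_{ij}^2\le\frac{C\ell^3}{n^2}\sum_{i,j}\Big[(\theta^*_{ij}-\mu^h_{ij})^2\wedge\frac\rho{m_h^2}\Big]\le C\ell^3\Omega .
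\]
Together with (\ref{eq:sample}) and (\ref{eq:Deltabound}), this proves the bound for $P_h$. Because $\theta^*$ is symmetric, exchanging $\cI$ and $\cJ$ gives $P'_h$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Work on $\cE_0\cap\cE_1$. We apply Lemma \ref{lem:step}, or its transpose, to each of the $2L$ updates, conditionally on $\cF_1$ and on the replicates used earlier. Both updates in round $h$ start from a size with $st\ge4^{h-1}$, so their value of $\kappa$ is at most $\kappa_h$. We take $P=P_h$ in the row update and $P=P'_h$ in the column update.

The initial state has $\|M-0\|_{I,I}=0$. Summing the $2L$ inequalities shows that, except with probability $10Ln^{-2}$, the final state satisfies
\begin{equation}\label{eq:sum}
\begin{split}
\|M-g\|_{S,T}\le{}&\sum_{h=1}^L\Big[\Delta(P_h,M,\kappa_h)+\Delta(P'_h,M^\top,\kappa_h)\Big]\\
&+2\sum_{k,k'\in[q]}\|M^{kk'}-M\|+CL\sqrt\rho\Big(\frac{q\ell}n\Big)^{1/4}.
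\end{split}
\end{equation}

Let $Y$ be the last replicate, let $M''$ be its conditional mean, and let $r=M-g$. Then
\[
M-g-S(Y-g)T=(r-SrT)+S(M-M'')T-S(Y-M'')T .
\]
Now $st=4^L\ge\sqrt n$ and $\ell/\sqrt n\le\rho$. By Lemma \ref{lem:conc}(a), except with probability $2n^{-2}$, the entries of the last term are at most $6\sqrt{\rho\ell}\,n^{-1/4}$ in absolute value. Clipping can only reduce the distance to $M$. So Lemma \ref{lem:exchange} gives
\begin{equation}\label{eq:last}
\|\hat M-\bar\theta\|\le\|M-g\|_{S,T}+\|M''-M\|+6\sqrt{\rho\ell}\,n^{-1/4}+\|M-\bar\theta\| .
\end{equation}

Let $\cE$ be the event that $\cE_0$, $\cE_1$, (\ref{eq:sum}) and (\ref{eq:last}) all hold. Then $\mathbb P(\cE)\ge1-3/n$. Since $q^2\le CL$, the two displays bound $1_{\cE}\|\hat M-\bar\theta\|$ by a sum of $O(L)$ terms. By Lemma \ref{lem:comparators} and the definition of $\Xi$, each term has second moment at most $C\Xi$. Minkowski's inequality gives
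\[
\E\big[1_{\cE}\|\hat M-\bar\theta\|^2\big]\le CL^2\,\Xi .
\]
The groups have fewer than $2q$ nodes and $q^2N_1N_2\le n^2$. Hence, on $\cE$,
\[
\frac1{n^2}\sum_{(i,j)\in\cI\times\cJ}(\tilde\theta_{ij}-\theta^*_{ij})^2
=\frac1{n^2}\sum_{a,b}|\cI_a||\cJ_b|(\hat M_{ab}-\bar\theta_{ab})^2+H\le4\|\hat M-\bar\theta\|^2+H .
\]
Off $\cE$ the left side is at most $\rho^2$. Therefore
\begin{equation}\label{eq:onerun}
\E\Big[\frac1{n^2}\sum_{(i,j)\in\cI\times\cJ}(\tilde\theta_{ij}-\theta^*_{ij})^2\Big]\le C\ell^2\,\Xi .
\end{equation}

It remains to combine the runs. Fix $i<j$. The event that $(i,j)\notin\cI\times\cJ$ in each of the first $k$ runs has probability $(8/9)^k$. It is independent of the pair formed by $A$ and the randomization of run $k+1$. Since $(8/9)^{9\ell}\le1/n$, summing over $k$ gives
\[
\E(\hat\theta_{ij}-\theta^*_{ij})^2\le9\,\E\Big[1\{i\in\cI,\ j\in\cJ\}(\tilde\theta_{ij}-\theta^*_{ij})^2\Big]+\frac{\rho^2}n .
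\]
Summing over pairs and using (\ref{eq:onerun}) completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:haar}}

Relabeling the nodes does not change $\Omega$, so we may assume that the minimizing $\pi$ is the identity. Fix $s\in[n]$, and let $s'$ be the power of two in $[s,2s)$. Let $\mu$ be obtained by averaging $\theta^*$ over each dyadic square $Q$ of side $s'$. Then $\mu\in\cM_s$.

Let $\Lambda(Q)$ index the Haar matrices of mean zero that are supported in $Q$. They form an orthonormal basis of the matrices of mean zero on $Q$. As $Q$ has at most $4s^2$ entries,
\[
\sum_{(i,j)\in Q}\Big[(\theta^*_{ij}-\mu_{ij})^2\wedge\frac\rho{s^2}\Big]\le\Big(\sum_{\lambda\in\Lambda(Q)}\beta_\lambda^2\Big)\wedge4\rho\le4\sum_{\lambda\in\Lambda(Q)}(\beta_\lambda^2\wedge\rho).
\]
The sets $\Lambda(Q)$ are disjoint. Hence $\Omega(\theta^*)\le4n^{-2}\sum_\lambda(\beta_\lambda^2\wedge\rho)$, and Theorem \ref{thm:main} applies.\qed

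\subsection{Proof of Theorem \ref{thm:tv}}

Fix $s\in[n]$. Cut an ordering that attains $V(\theta^*)$ into consecutive segments with sizes in $[s,2s)$. Let $\mu\in\cM_s$ be obtained by replacing each row of $\theta^*$ with the first row of its segment. By the triangle inequality, $\sum_{i,j}|\theta^*_{ij}-\mu_{ij}|\le2snV(\theta^*)$. Since $y^2\wedge(\rho/s^2)\le\sqrt\rho\,|y|/s$, we get
\[
\Omega(\theta^*)\le\frac{2\sqrt\rho\,V(\theta^*)}n .
\]
Theorem \ref{thm:main} now gives the first claim.

In model (\ref{eq:model}), fix $i\neq i'$ and condition on $\xi_i$ and $\xi_{i'}$. The variables $|\theta^*_{ij}-\theta^*_{i'j}|/\rho$ with $j\notin\{i,i'\}$ are independent and lie in $[0,1]$. By Lemma \ref{lem:conc}(b) and a union bound, with probability at least $1-n^{-2}$,
\[
\sum_{j=1}^n|\theta^*_{ij}-\theta^*_{i'j}|\le2n\int_0^1|f_0(\xi_i,t)-f_0(\xi_{i'},t)|\,dt+\rho(4\ell+2)\qquad\text{for all }i\ne i' .
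\]
On this event $V(\theta^*)\le2V_n+\rho(4\ell+2)$. As $\ell^6/n\le C\ell^{7/2}/\sqrt n$, the first claim then gives $\E[\MSE(\hat\theta)\mid\xi]\le C\psi_n(V_n)$. Off this event the error is at most $\rho^2$. The bound in expectation follows because $\psi_n$ is affine. The bound in probability follows from Markov's inequality applied conditionally on $\xi$. The last claim is the case $\rho=1$ and $v_n=n^{1-\alpha}\log^\alpha n$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $k=\lceil n\rho^{3/2}/v\rceil$ and $m=k\lceil n\sqrt\rho/k\rceil$. Divide $[0,1]$ into $k$ equal \emph{intervals}, and refine these into $m$ equal \emph{cells} in total. Give each unordered pair of cells $\{u,w\}$, with $u=w$ allowed, a sign $\sigma_{uw}$. For $x$ in cell $u$ and $y$ in cell $w$, define
\[
f_\sigma(x,y)=\frac\rho2+\frac\rho4\,\sigma_{uw}\,1\{x\text{ and }y\text{ lie in the same interval}\}.
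\]
Any two sections of $f_\sigma$ are within $L^1$ distance $\rho/(2k)$, which is at most $v/n$ when $\rho=1$. Sections from the same cell coincide. Sorting the $\xi_i$ therefore shows that
\[
V_n\le\frac{m\rho}{2k}\le\frac{n\rho^{3/2}}{2k}+\frac\rho2\le v .
\]
So every $f_\sigma$ belongs to the required class.

Let the signs be independent and uniform, and fix $i\ne j$. With probability $1/k$, the points $\xi_i$ and $\xi_j$ lie in the same interval. Given these two points, the expected number of other nodes in their cells is at most $2n/m\le2/\sqrt\rho$. By Markov's inequality, that number is at most $4/\sqrt\rho$ with probability at least $1/2$.

Suppose that both events occur, and reveal $\xi$ and all signs except the one that determines $\theta^*_{ij}$. The cells of $\xi_i$ and $\xi_j$ contain at most $6/\sqrt\rho$ nodes, so the hidden sign affects at most $18/\rho$ pairs of nodes. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(3\rho/4)$ from $\mathrm{Bernoulli}(\rho/4)$ is at most their $\chi^2$ divergence, which is at most $4\rho/3$. Hence the two conditional laws $\mathbb P_+$ and $\mathbb P_-$ of $A$ satisfy $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le24$.

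We now use the inequality $\int(d\mathbb P_+\wedge d\mathbb P_-)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$ \citep[Lemma 2.6]{tsybakov}. The two possible values of $\theta^*_{ij}$ differ by $\rho/2$. So any estimator of $\theta^*_{ij}$ has conditional Bayes risk at least
\[
\frac12\cdot\frac{(\rho/2)^2}2\int(d\mathbb P_+\wedge d\mathbb P_-)\ge\frac{e^{-24}}{32}\,\rho^2 .
\]
Summing over pairs, the Bayes risk for the loss $\MSE$ is at least $c\rho^2/k$. Finally, $1/k\ge\frac12\big[1\wedge v/(n\rho^{3/2})\big]$, which gives the claim.\qed

\begin{thebibliography}{99}

\bibitem[Amini and Levina(2018)]{amini}
A.~A. Amini and E.~Levina. On semidefinite relaxations for the block model. \emph{Annals of Statistics}, 46(1):149--179, 2018.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

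\bibitem[Chatterjee(2015)]{chatterjee}
S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics}, 43(1):177--214, 2015.

\bibitem[Donoho and Johnstone(1994)]{donoho}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81(3):425--455, 1994.

\bibitem[Gao et~al.(2015)]{gao}
C.~Gao, Y.~Lu, and H.~H. Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43(6):2624--2652, 2015.

\bibitem[Gavish and Coifman(2012)]{gavish}
M.~Gavish and R.~R. Coifman. Sampling, denoising and compression of matrices by coherent matrix organization. \emph{Applied and Computational Harmonic Analysis}, 33(3):354--369, 2012.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[H\"utter and Rigollet(2016)]{hutter}
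J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}, pages 1115--1146, 2016.

\bibitem[Issartel et~al.(2024)]{issartel}
Y.~Issartel, C.~Giraud, and N.~Verzelen. Minimax optimal seriation in polynomial time. arXiv:2405.08747, 2024.

\bibitem[Janssen et~al.(2026)]{janssen}
J.~Janssen, N.~Lin, and A.~Smith. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172, 2026.

\bibitem[Klopp et~al.(2017)]{klopp}
O.~Klopp, A.~B. Tsybakov, and N.~Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Annals of Statistics}, 45(1):316--354, 2017.

\bibitem[Landa et~al.(2020)]{landa}
B.~Landa, R.~R. Coifman, and Y.~Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402, 2020.

\bibitem[Luo and Gao(2023)]{luo}
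Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.

\bibitem[Madrid Padilla and Chen(2018)]{padilla}
O.~H. Madrid Padilla and Y.~Chen. Graphon estimation via nearest neighbor algorithm and 2D fused lasso denoising. arXiv:1805.07042, 2018.

\bibitem[Mao et~al.(2018)]{mao}
C.~Mao, A.~Pananjady, and M.~J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. arXiv:1806.09544, 2018.

\bibitem[Peng and Wei(2007)]{peng}
J.~Peng and Y.~Wei. Approximating K-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 18(1):186--205, 2007.

\bibitem[Pilliat et~al.(2022)]{pilliat}
E.~Pilliat, A.~Carpentier, and N.~Verzelen. Optimal permutation estimation in crowd-sourcing problems. arXiv:2211.04092, 2022.

\bibitem[Polzehl and Spokoiny(2000)]{polzehl}
J.~Polzehl and V.~Spokoiny. Adaptive weights smoothing with applications to image restoration. \emph{Journal of the Royal Statistical Society, Series B}, 62(2):335--354, 2000.

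\bibitem[Sadhanala et~al.(2016)]{sadhanala}
V.~Sadhanala, Y.-X. Wang, and R.~J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Sadhukhan et~al.(2024)]{sadhukhan}
T.~Sadhukhan, M.~Paul, and R.~Dwivedi. Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965, 2024.

\bibitem[Song et~al.(2016)]{song}
D.~Song, C.~E. Lee, Y.~Li, and D.~Shah. Blind regression: Nonparametric regression for latent variable models via collaborative filtering. In \emph{Advances in Neural Information Processing Systems}, pages 2155--2163, 2016.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Xu(2017)]{xu}
J.~Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183, 2017.

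\bibitem[Zhang et~al.(2017)]{zhang}
Y.~Zhang, E.~Levina, and J.~Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104(4):771--783, 2017.

\end{thebibliography}

\end{document}
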